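# The Cost of Global Optimality in Fixed-Variance Gaussian Variational Inference

Claude

*Autonomous unpublished manuscript*

**Abstract**—Annealed variational MAP estimation calls, at each temperature $\sigma^2$, for the Gaussian $\mathcal N(\mu,\sigma^2I)$ closest to the posterior in Kullback-Leibler (KL) divergence. This paper determines the cost of solving that nonconvex problem globally at a fixed $\sigma\in(0,1]$. Suppose that the log posterior on $\mathbb R^d$ can be evaluated, that its gradient is $O(\sqrt d+|x|)$, and that an optimal mean has norm $O(\sqrt d)$. We give a randomized algorithm that reaches error $\delta$ per variable in time $(\log 1/\delta)^{O(d)}\,\mathrm{poly}(1/\delta)$, where exhaustive search needs $(1/\delta)^{\Theta(d)}$. Under the randomized Gap Exponential Time Hypothesis (Gap-ETH), this is optimal for small fixed $\delta$, up to the constant in the exponent. Under the same hypothesis, for mixtures of $n$ unit-covariance Gaussians in dimension $O(\log n)$, constant error takes time $n^{\Theta(\log\log\log n)}$. The lower bounds also hold at zero temperature. Hence Gap-ETH rules out approximating the mode of a Gaussian kernel density estimate in polynomial time within any constant factor, or even within $n^{o(1)}$.

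**Index Terms**—Variational inference, deterministic annealing, maximum a posteriori estimation, global optimization, Gaussian mixture, hardness of approximation.

## 1 Introduction

Let $p$ be a posterior density on $\mathbb R^d$, let $g\sim\mathcal N(0,I)$, and put
$$\varphi_\sigma(\mu)=E\log p(\mu+\sigma g).\tag{1}$$
The divergence $KL(\mathcal N(\mu,\sigma^2I)\,\|\,p)$ equals $-\varphi_\sigma(\mu)$ plus a term that does not depend on $\mu$. We call $\mu$ *$\varepsilon$-optimal* if $\varphi_\sigma(\mu)\ge\sup\varphi_\sigma-\varepsilon$. At $\sigma=0$, this says that $p(\mu)$ is within a factor $e^{\varepsilon}$ of the maximum a posteriori (MAP) value.

Hua and Wu [1] proved, under mild conditions, that the global maximizers of $\varphi_\sigma$ converge to the MAP estimate as $\sigma\to0$. Their annealing algorithm replaces each global maximization by a local iteration. They asked when global optimality can be guaranteed, and how efficient a scheme with such a guarantee can be.

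Behind these questions is the belief that Gaussian smoothing makes global optimization easier. In high dimension, it is not clear that it does. Without smoothing, error $\delta$ per variable costs $(1/\delta)^{\Theta(d)}$ evaluations of a Lipschitz function [2]. The smoothed function is analytic, but the region to be searched is about $\sqrt d$ smoothing lengths across. At that scale it can still have sharp creases, and uniform polynomial approximation still needs degree about $1/\delta$.

We show that smoothing nevertheless replaces $1/\delta$ by $\log(1/\delta)$. The only assumptions are bounds on the growth of $\nabla\log p$ and on the location of an optimum. The idea is to expand the objective along a curve on which the mean and the temperature change together. Started at a noisy copy of any given point, this expansion converges geometrically at that point, at a rate independent of $d$.

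We also show that, under Gap-ETH, nothing more can be gained, even when $p$ is an explicit mixture of equal Gaussians. For mixtures in logarithmic dimension and fixed $\sigma\in(0,1]$, the two bounds meet at $n^{\Theta(\log\log\log n)}$ for constant error. At $\sigma=0$ we prove the lower bound but not a matching upper bound.

Section 2 discusses related work. Section 3 presents the expansion, and Section 4 turns it into an algorithm. Section 5 treats Gaussian mixtures and the lower bounds, and Section 6 concludes. The proofs are in the appendices.

## 2 Related Work

Earlier work falls into three groups: guarantees for annealing, the complexity of mode finding, and the tools we use.

Deterministic annealing and graduated nonconvexity are long-established heuristics [3], [4]. Analyses of Gaussian continuation depend on additional properties of the landscape, such as local convexity of the smoothed objectives and control of the motion of their optima [5], [6], [7]. Annealed variational inference has also been studied on particular Gaussian mixture targets [8]. We assume no convexity and no relation between the optima at different temperatures.

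For the mode of a Gaussian kernel density estimate on $n$ points, Lee et al. [9] combine Taylor approximation with polynomial system solving. For constant error they obtain time $n(\log n)^{O(d)}$, which is $n^{O(\log\log n)}$ in logarithmic dimension, and quasi-polynomial time in any dimension. Luo, Musco, and Widdershoven [10] extend the latter result to other kernels and prove NP-hardness for the box kernel. They leave open both hardness for the Gaussian kernel and hardness of constant-factor approximation. Corollary 2 gives both under Gap-ETH. The use of a polynomial system solver comes from [9], but our polynomials are of a different kind, since they are not uniformly accurate.

The expansion rests on Mehler's formula [11]. It can be read as a high-order form of the zero-variance control variates of [12]. Low-degree behavior on small Gaussian neighborhoods is also used in pseudorandomness [13]. Our volume argument adapts the sliding paraboloids of elliptic regularity theory [14]. The reduction uses the bounded differences inequality [15] and a standard sampling bound for kernel means [16].

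## 3 A Polynomial Surrogate for the Kullback-Leibler Divergence

After rescaling, we may take the temperature to be one. Let $f:\mathbb R^d\to\mathbb R$ be continuous with polynomial growth, and put
$$u(x,v)=Ef(x+\sqrt v\,g),\qquad U(x)=u(x,1).$$
For a function $a(s)$, let $T_k[a]=\sum_{i=0}^k a^{(i)}(0)/i!$ be its Taylor polynomial at $0$, evaluated at $1$. Given an *anchor* $c\in\mathbb R^d$, define
$$P_c(x)=T_k\big[\,s\mapsto u\big(c+s(x-c),\,v(s)\big)\big],\qquad v(s)=1-\frac{(1-s)^2}{16}.\tag{2}$$
This is a polynomial of degree at most $k$ in $x$. As the mean travels from $c$ to $x$, the temperature rises from $15/16$ to $1$. Below, $\|\cdot\|$ is the Euclidean or Frobenius norm, and derivatives of $P_c$ are taken with $c$ fixed.

**Theorem 1.** *Let $f$ be as above, $k\ge6$, and $x\in\mathbb R^d$. If $c\sim\mathcal N(x,I/16)$, then for $j=0,1,2$,*
$$E\,\|\nabla^jP_c(x)-\nabla^jU(x)\|^2\le2^{-k}\,\mathrm{Var}\,f(x+g).\tag{3}$$

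**Proof.** See Appendix 1. □

There is no uniform version of (3). For $f(x)=\sqrt d\,|x_1|$, smoothing changes $f$ by at most $\sqrt d$. If $d\ge\delta^{-2}$, Bernstein's theorem on approximating $|t|$ shows that uniform error $\delta d$ on the ball of radius $\sqrt d$ needs degree $\Omega(1/\delta)$.

What makes Theorem 1 useful is that the anchor noise does not shrink as $k$ grows. A guess with constant error in each coordinate yields a polynomial that is accurate at the unknown point to any desired precision.

## 4 Global Minimization at a Fixed Temperature

Let $\sigma\in(0,1]$. We make two assumptions, with known constants $L,R\ge1$.

- **(A1)** $\log p$ is locally Lipschitz, and $|\nabla\log p(x)|\le L(\sqrt d+|x|)$ almost everywhere.
- **(A2)** $\varphi_\sigma$ has a global maximizer of norm at most $R\sqrt d$.

Both hold with $L,R=O(1)$ for a standard Gaussian prior and any $O(\sqrt d)$-Lipschitz log likelihood. This includes Markov networks of bounded degree with $O(1)$-Lipschitz log potentials, but no factorization is required. An oracle returns $\log p(x)-\log p(0)$ to any requested precision.

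**Theorem 2.** *Assume (A1) and (A2). Let $\delta\in(0,1]$ and $M=16LR/(\sigma\delta)$. A randomized algorithm returns a $\delta d$-optimal mean with probability at least $2/3$, using*
$$(R/\sigma)^d\,(\log M)^{O(d)}\,M^{O(1)}\tag{4}$$
*bit operations and oracle calls. The implied constants are absolute.*

**Proof.** See Appendix 3, which uses the lemmas of Appendix 2. □

To describe the algorithm, put $f(x)=\log p(\sigma x)$, so that $U(x)=\varphi_\sigma(\sigma x)$. Let $B(r)$ be the ball of radius $r$ about the origin, and set
$$\varepsilon=\delta d,\qquad \rho=\frac{R\sqrt d}{\sigma},\qquad\lambda=\frac{\varepsilon}{8\rho^2}=\frac{\delta\sigma^2}{8R^2},\qquad k=\lceil6\log_2M\rceil.\tag{5}$$
We estimate the surrogate from independent samples $y_1,\dots,y_K\sim\mathcal N(0,\frac{15}{16}I)$:
$$\hat P_c(x)=\frac1K\sum_{i=1}^K\big(f(c+y_i)-f(c)\big)\,\frac{T_k\big[s\mapsto\mathcal N(y_i\,|\,s(x-c),v(s)I)\big]}{\mathcal N(y_i\,|\,0,\frac{15}{16}I)}.\tag{6}$$
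This is a polynomial of degree at most $k$ in $x$, and its expectation given $c$ is $P_c(x)-f(c)$. The sample size $K$ is specified in Lemma 1.

> **Global Variational Algorithm**
>
> 1) `Initialization:` Set the parameters by (5). Repeat Steps 2 to 4 independently $\lceil20(324e^7kR/\sigma)^d\rceil$ times.
> 2) `Sampling:` Draw $c\in B(4\rho)$, $b\in B(12\rho)$, and $t\in[1,2]$ uniformly and independently.
> 3) `Surrogate:` Form $\hat P_c$ by (6), and put $S(x)=(1+t)x-\nabla\hat P_c(x)/\lambda$.
> 4) `Solving:` Compute a list of points that includes every nonsingular real solution of $S(x)=b$. Keep those in $B(4\rho)$.
> 5) `Result:` Estimate $U$ within $\varepsilon/8$ at each kept point, and return $\sigma x$ for the best one.

Fig. 1. Global minimization of the KL divergence at one temperature.

The surrogate may have many spurious critical points. They do no harm, because Step 5 tests every candidate against the true objective.

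## 5 Gaussian Mixture Posteriors and the MAP Limit

Now let
$$p(x)=\sum_{i=1}^nw_i\,\mathcal N(x\,|\,a_i,I),\tag{7}$$
with rational weights and centers. Up to scale, this is the class used in [1] to illustrate annealing. With equal weights it is a Gaussian kernel density estimate (KDE).

We use two standard hypotheses, in their randomized, bounded-occurrence forms. Both concern 3-CNF formulas on $N$ variables in which each variable occurs in at most $\Delta$ clauses.

- **ETH** [17]. For some $\Delta$ and $c_0>0$, no randomized algorithm decides satisfiability in time $O(2^{c_0N})$.
- **Gap-ETH** [18], [19]. For some $\Delta$, $c_0>0$, and $\gamma_0\in(0,1]$, no randomized algorithm running in that time distinguishes satisfiable formulas from those in which every assignment violates at least $\gamma_0N$ clauses.

**Theorem 3.** *Fix a rational $\sigma\in[0,1]$. Consider randomized algorithms that find an $\varepsilon$-optimal mean, with probability at least $2/3$, for every KDE with $d\le\log n$ and centers in $B(7\sqrt d)$.*

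1. *Under ETH, $\varepsilon=(\log n)^{-2}$ cannot be achieved in time $n^{o(\log\log\log n)}$.*
2. *Under Gap-ETH, for each fixed $\gamma<1$, $\varepsilon=(\log n)^\gamma$ cannot be achieved in time $n^{o(\log\log\log n)}$.*
3. *Under Gap-ETH, there is a $c_1>0$ such that, for each sufficiently small fixed $\delta>0$, $\varepsilon=\delta\log n$ cannot be achieved in time $O(n^{c_1\log\log(1/\delta)})$.*

*The hard instances have coordinates of $\mathrm{poly}(d)$ bits.*

**Proof.** See Appendix 4. □

The hard instances have $n=2^{19d}$ and satisfy (A1) and (A2) with $L=R=7$. Indeed, $x+\nabla\log p(x)$ is a convex combination of the centers, and so is every critical point of $\varphi_\sigma$. An oracle call can be simulated at a cost factor of $2^{O(d)}$. Part 3 therefore shows that, under Gap-ETH, the factor $(\log1/\delta)^{O(d)}$ in Theorem 2 is optimal up to the constant in the exponent.

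**Corollary 1.** *Fix a rational $\sigma\in(0,1]$ and $C\ge1$. For mixtures (7) with $d\le C\log n$, and for $0<\varepsilon\le\log n$, an $\varepsilon$-optimal mean can be found in randomized time*
$$n^{O(\log\log(16\log n/\varepsilon))}\cdot\mathrm{poly}(1/\varepsilon,\text{input length}).$$
*The complexity is thus $n^{\Theta(\log\log\log n)}$ for each constant $\varepsilon>0$ under Gap-ETH, and for $\varepsilon=(\log n)^{-2}$ under ETH.*

**Corollary 2.** *Under Gap-ETH, no randomized polynomial-time algorithm finds $x$ with $p(x)\ge n^{-o(1)}\max p$ for every Gaussian KDE. In particular, there is no constant-factor approximation and no polynomial-time approximation scheme. For each fixed $\delta>0$, the factor $n^{-\delta}$ is achievable in polynomial time in any dimension.*

**Proof.** See Appendix 5 for both corollaries. □

The last sentence of Corollary 2 is the usual approximate Carathéodory argument [20], [10]. We include it to show that the threshold is exact.

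## 6 Conclusion and Future Work

This paper studied the cost of the global optimization that variational MAP estimation requires at each temperature. The main results are:

1. A Gaussian smoothing is approximated at any given point by a random polynomial, with an error that decays geometrically in the degree at a dimension-free rate.
2. Under (A1) and (A2), with $L$, $R$, and $\sigma>0$ fixed, error $\delta$ per variable costs $(\log1/\delta)^{O(d)}\mathrm{poly}(1/\delta)$. Under Gap-ETH, no annealing scheme or other method improves this beyond the constant in the exponent.
3. Under Gap-ETH, the MAP estimate of a Gaussian mixture cannot be approximated within a factor $n^{o(1)}$ in polynomial time.

The constants are large, and we make no claim of practical speed. Three questions remain open:

1. Does the triple-logarithmic upper bound hold at $\sigma=0$? In logarithmic dimension, constant error lies between the lower bound of Theorem 3 and $n^{O(\log\log n)}$ [9].
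2. Can the restriction $d=O(\log n)$ be removed from Corollary 1?
3. Does constant-factor hardness follow from ETH alone?

## Appendix 1: Proof of Theorem 1

Fix $x$ and write $c=x+z/4$, where $z\sim\mathcal N(0,I)$. Expand $f(x+\cdot)=\sum_{m\ge0}f_m$ in Hermite components of degree $m$, and put $b_m^2=Ef_m(z)^2$. Then $\sum_{m\ge1}b_m^2=\mathrm{Var}\,f(x+g)$. For each $j$, the tensors $\nabla^jf_m(z)$ are orthogonal for distinct $m$, and
$$E\|\nabla^jf_m(z)\|^2=m(m-1)\cdots(m-j+1)\,b_m^2\le m^jb_m^2.$$

Mehler's formula [11] gives, for $|\tau|<1$,
$$u(x+\tau z,1-\tau^2)=\sum_{m\ge0}\tau^mf_m(z).$$
The series converges locally uniformly for complex $z$ and complex $|\tau|<1$. This follows from the Cauchy-Schwarz inequality and the local boundedness of the Mehler kernel at $(z,\bar z)$. Differentiating $j$ times in $z$ and dividing by $\tau^j$ gives
$$(\nabla^ju)(x+\tau z,1-\tau^2)=\sum_{m\ge j}\tau^{m-j}\,\nabla^jf_m(z).\tag{8}$$
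Taking $\tau=0$ shows that the term with $m=j$ is $\nabla^jU(x)$.

Now put $\tau=(1-s)/4$. Then $x+\tau z=c+s(x-c)$ and $1-\tau^2=v(s)$, so (8) describes the curve in (2).

In (2), differentiating $j$ times in $x$ with $c$ fixed produces a factor $s^j$. Also, $T_k[s^ja(s)]=T_{k-j}[a]$. Hence $\nabla^jP_c(x)$ is $T_{k-j}$ applied to (8). We may apply it term by term, since (8) converges uniformly for $|s|\le2$.

For $i\ge1$,
$$T_{k-j}[(1-s)^i]=\sum_{l=0}^{k-j}(-1)^l\binom il=(-1)^{k-j}\binom{i-1}{k-j},$$
which vanishes when $i\le k-j$. Therefore
$$\nabla^jP_c(x)-\nabla^jU(x)=(-1)^{k-j}\sum_{m>k}\binom{m-j-1}{k-j}4^{-(m-j)}\,\nabla^jf_m(z).$$
The binomial coefficient is at most $2^{m-j-1}$. By orthogonality, for $j\le2$ the mean square of the right side is at most
$$\sum_{m>k}4m^24^{-m}b_m^2\le(k+1)^24^{-k}\sum_{m>k}b_m^2.$$
Since $(k+1)^2\le2^k$ for $k\ge6$, this proves (3). □

## Appendix 2: Lemmas of Theorem 2

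We use the notation of Section 4. By (A1), $|\nabla f(x)|\le L(\sqrt d+\sigma|x|)$. The Gaussian Poincaré inequality then gives
$$\mathrm{Var}\,f(x+g)\le36L^2R^2d\qquad\text{for }|x|\le4\rho.\tag{9}$$

**Lemma 1.** *There is a choice $K=e^{O(d)}M^{O(1)}$ with the following property. If $|x|\le3\rho$ and $c\sim\mathcal N(x,I/16)$, then with probability at least $13/16$,*
$$|c-x|\le\sqrt d,\qquad\|\nabla^j\hat P_c(x)-\nabla^jU(x)\|\le\lambda\sqrt d\quad(j=1,2).\tag{10}$$

**Proof.** Since $2^k\ge M^6$, Theorem 1 and (9) give
$$E\|\nabla^jP_c(x)-\nabla^jU(x)\|^2\le\lambda^2d/32.$$

It remains to bound the sampling error. Fix $c$ with $|c-x|\le\sqrt d$, so that $|c|\le4\rho$. For complex $s$ with $|s|\le1$, we have $|v(s)-1|\le1/4$. Thus $\mathrm{Re}(1/v(s))\ge4/5$ and $|1/v(s)|\le4/3$. For complex $h$ with $|h|\le\sqrt d+2$, it follows that
$$|\mathcal N(y\,|\,sh,v(s)I)|\le\exp\big(-\tfrac25|y|^2+O(|y|\sqrt d+d)\big)\le e^{-|y|^2/3+O(d)}.$$
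Apply Cauchy's estimates in $s$ and in at most two coordinates of $h$. The first and second partial derivatives in $x$ of the numerator $T_k[\cdots]$ in (6) are then at most $k\,e^{-|y|^2/3+O(d)}$ in absolute value. Moreover,
$$|f(c+y)-f(c)|\le L(5R\sqrt d+|y|)\,|y|.$$
So the gradient or Hessian of one summand of (6) has second moment at most
$$k^2L^2e^{O(d)}\int(5R\sqrt d+|y|)^2|y|^2\,e^{-\frac23|y|^2+\frac8{15}|y|^2}\,dy\le(kLR)^2e^{O(d)}.$$
A sample size $K=e^{O(d)}M^{O(1)}$ therefore makes the sampling variance at most $\lambda^2d/32$.

The derivatives of $\hat P_c$ are unbiased given $c$. Hence, for $j=1,2$,
$$E\big[\|\nabla^j\hat P_c(x)-\nabla^jU(x)\|^2;\ |c-x|\le\sqrt d\big]\le\lambda^2d/16.$$
Also $E|c-x|^2=d/16$. Three applications of Markov's inequality finish the proof. □

Let $\Omega$ be the set of points that maximize $U(x)-\frac\lambda2|x-b|^2$ for some $b\in B(\rho)$. Put $A(x)=I-\nabla^2U(x)/\lambda$.

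**Lemma 2.** *The set $\Omega$ is compact. Every $x\in\Omega$ satisfies*
$$U(x)\ge\sup U-\varepsilon/4,\qquad|x|\le3\rho,\qquad|\nabla U(x)|\le2\lambda\rho,\qquad A(x)\succeq0.$$
*Moreover, $\int_\Omega\det A(x)\,dx\ge\mathrm{vol}\,B(\rho)$.*

**Proof.** By (A2), $U$ has a global maximizer $x^*\in B(\rho)$. Since $U$ is continuous and bounded above, a maximizer $x$ exists for each $b$. Comparing it with $x^*$ gives
$$|x-b|\le|x^*-b|\le2\rho,\qquad U(x)\ge U(x^*)-2\lambda\rho^2=U(x^*)-\varepsilon/4.$$
Thus $\Omega\subset B(3\rho)$, and $\Omega$ is closed by continuity. The optimality conditions at $x$ are $\nabla U(x)=\lambda(x-b)$ and $A(x)\succeq0$.

The map $x\mapsto x-\nabla U(x)/\lambda$ therefore sends $\Omega$ onto $B(\rho)$. Its Jacobian matrix is $A$, so the area formula gives the last claim. □

**Lemma 3.** *Let $A\succeq0$ and $F$ be symmetric $d\times d$ matrices with $\|F\|^2\le d$. If $t$ is uniform on $[1,2]$, then with probability at least $1/2$,*
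$$|\det(tI+A+F)|\ge e^{-7d}\det(I+A).$$

**Proof.** Let $\alpha_i$ and $\beta_i$ be the ordered eigenvalues of $A$ and $A+F$. The Hoffman-Wielandt inequality gives $\sum(\alpha_i-\beta_i)^2\le d$, and hence $\sum|\alpha_i-\beta_i|\le d$. We have
$$1+\alpha_i\le(1+|\alpha_i-\beta_i|)(1+|\beta_i|),\qquad1+|\beta_i|\le3+|t+\beta_i|.$$
Therefore
$$\log\frac{\det(I+A)}{|\det(tI+A+F)|}\le d+\sum_i\log\Big(1+\frac3{|t+\beta_i|}\Big).$$
Each term of the sum is nonnegative, with mean at most $2\int_0^{1/2}\log(1+3/y)\,dy<3$. By Markov's inequality, the sum is at most $6d$ with probability at least $1/2$. □

## Appendix 3: Proof of Theorem 2

We use two facts about a system of $d$ polynomial equations of degree at most $k$ in $d$ unknowns.

- By Bézout's theorem, it has at most $k^d$ nonsingular solutions.
- If its coefficients are integers of at most $\chi$ bits, one can compute in time $k^{O(d)}\mathrm{poly}(\chi)$ a list of $k^{O(d)}$ rational points with the following property. Every isolated real solution of norm at most $2^\chi$ is within $2^{-\chi}$ of a listed point [21], [22].

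We first analyze the algorithm in exact arithmetic.

*One trial.* Given $c$, the samples $y_i$, and $t$, let $G$ be the set of $x\in\Omega$ that satisfy (10) and
$$|\det\nabla S(x)|\ge e^{-7d}\det(I+A(x)).\tag{11}$$

Fix $x\in\Omega$. The density of $\mathcal N(x,I/16)$ is at most $(8/\pi)^{d/2}$. The ball $|c-x|\le\sqrt d$ lies in $B(4\rho)$, and $\mathrm{vol}\,B(r)\le(2\pi er^2/d)^{d/2}$. By Lemma 1, under the uniform law of $c$ the event (10) therefore has probability at least
$$\frac{13}{16}\cdot\frac{(\pi/8)^{d/2}}{\mathrm{vol}\,B(4\rho)}\ge\frac{13}{16}\Big(\frac{\sigma}{27R}\Big)^d.$$
On this event,
$$\nabla S(x)=tI+A(x)+F,\qquad F=\big(\nabla^2U(x)-\nabla^2\hat P_c(x)\big)/\lambda,\qquad\|F\|^2\le d.$$
Since $t$ is independent of $F$, Lemma 3 gives
$$\Pr(x\in G)\ge\frac14\Big(\frac\sigma{27R}\Big)^d.\tag{12}$$

For $x\in G$, Lemma 2 and (10) give $|S(x)|\le9\rho+2\rho+\rho=12\rho$. By (11), $x$ is a nonsingular point of $S$. So by Bézout's theorem, each value of $S$ has at most $k^d$ preimages in $G$. The area formula gives
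$$\mathrm{vol}\,S(G)\ge k^{-d}\int_G|\det\nabla S|\,dx\ge(e^7k)^{-d}\int_G\det A\,dx.$$
Take expectations, and use (12), Lemma 2, and the independence of $b$:
$$\Pr(b\in S(G))=\frac{E\,\mathrm{vol}\,S(G)}{12^d\,\mathrm{vol}\,B(\rho)}\ge\frac14\Big(\frac{\sigma}{324e^7kR}\Big)^d.$$
When $b\in S(G)$, Step 4 lists a point of $\Omega$. At that point, $U\ge\sup U-\varepsilon/4$.

*All trials.* Some trial lists such a point, except with probability $e^{-5}$. By (9), medians of sample means estimate $U$ within $\varepsilon/8$ at all kept points with probability at least $0.99$. This takes $\mathrm{poly}(d,M)$ samples per point. The returned point then loses at most $\varepsilon/2$.

There are $(R/\sigma)^dk^{O(d)}$ trials, each costing $k^{O(d)}M^{O(1)}$. Since $k=O(\log M)$, this gives (4).

*Finite precision.* Couple the exact run with a run on rounded random inputs and oracle values. The number of samples is $2^{\mathrm{poly}(d,k)}$. So with probability at least $0.99$, all Gaussian samples have norm $\mathrm{poly}(d,k)$.

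The coefficients of $S-b$ are then bounded by $2^{\mathrm{poly}(d,k)}$, and so are their Lipschitz constants as functions of the rounded quantities. At a solution $x\in G$, (11) gives $|\det\nabla S(x)|\ge e^{-7d}$. By Cramer's rule, $\nabla S(x)^{-1}$ also has norm at most $2^{\mathrm{poly}(d,k)}$.

By the Newton-Kantorovich theorem, $\mathrm{poly}(d,k)$ bits therefore ensure that the rounded system has a nonsingular solution near $x$. The corresponding listed point lies in $B(4\rho)$, and its value of $U$ differs from $U(x)$ by at most $\varepsilon/8$. The same precision suffices in Step 5. The total loss is below $\varepsilon$, and the total failure probability is below $1/3$. □

## Appendix 4: Proof of Theorem 3

Take a formula on $N$ variables and an integer $\ell\ge1$. Put $q=2^\ell$ and $d=\lceil N/\ell\rceil$. Divide the variables into $d$ blocks of at most $\ell$ variables, and encode an assignment to a block by a label in $\{0,\dots,q-1\}$.

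Put $\kappa=1/d$ for Part 1 and $\kappa=\gamma_0$ for Parts 2 and 3. In a negative instance, every assignment violates at least $\kappa d$ clauses.

*Step 1: a periodic extension of the formula.* The normalized Fejér kernel
$$J(t)=\frac1{q^2}\Big|\sum_{j=0}^{q-1}e^{2\pi\mathrm ijt}\Big|^2$$
is nonnegative and satisfies $J(0)=1$ and $\sum_{j=0}^{q-1}J(t-j/q)=1$. Given $x\in\mathbb R^d$, assign label $j$ to block $i$ with probability $J(x_i-j/q)$, independently over the blocks. Let $V(x)$ be the expected number of violated clauses.

If the formula is satisfiable, then $V$ vanishes at a point of $[-\frac12,\frac12]^d$. In a negative instance, $V\ge\kappa d$ everywhere.

Each clause contributes to $V$ a trigonometric polynomial with values in $[0,1]$. It involves at most three coordinates and has degree less than $q$ in each. Define $H$ by multiplying the Fourier coefficient of $V$ at each frequency $\omega$ by $-e^{2\pi^2(1+\sigma^2)|\omega|^2}$. Then
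$$EH\big(x+\sqrt{1+\sigma^2}\,g\big)=-V(x).\tag{13}$$
Each clause contributes at most $(2q)^3e^{12\pi^2q^2}\le e^{125q^2}$ to $|H|$. Put $\Lambda=\ell\Delta e^{125q^2}$. Then $|H|\le\Lambda d$, and changing one coordinate changes $H$ by at most $2\Lambda$.

*Step 2: exponentiation.* Set
$$\beta=\frac\kappa{2\Lambda^2},\qquad\eta=\frac{\beta\kappa d}8=\frac{\kappa^2d}{16\Lambda^2},\qquad\psi(x)=\log Ee^{\beta H(x+g)}.$$
Both $|\beta H|$ and $|\psi|$ are at most $d/2$.

The bounded differences inequality [15] concerns a function $Y$ of independent variables whose oscillation in the $i$th variable is at most $o_i$. It states that $\log Ee^{Y-EY}\le\frac18\sum o_i^2$. Together with Jensen's inequality, it gives
$$0\le\psi(x)-\beta EH(x+g)\le\beta^2\Lambda^2d/2=2\eta.$$
By (13), for every $\mu$,
$$-\beta V(\mu)\le E\psi(\mu+\sigma g)\le-\beta V(\mu)+2\eta.\tag{14}$$
Both the signal $\beta V$ and the error $2\eta$ are proportional to $d$ in the gap case. This is what produces a large approximation gap.

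*Step 3: a finite mixture.* Let $\nu$ have density $Z^{-1}e^{\beta H}$ on $B(7\sqrt d)$, and let $p_0=\nu*\mathcal N(0,I)$. The volume bound of Appendix 3 gives $e^{-d/2}\le Z\le e^{4d}$.

We have $Zp_0\le e^\psi$ everywhere. For $|x|\le3\sqrt d$, the bound $\Pr(|g|>4\sqrt d)\le e^{-9d/2}$ gives
$$Zp_0(x)\ge e^{\psi(x)}-e^{-4d}\ge(1-e^{-3d})\,e^{\psi(x)}.$$

Draw $n=2^{19d}\ge e^{13d}$ independent centers from $\nu$, and let $p$ be their KDE. Rejection sampling from the uniform law on the ball takes time $2^{O(d)}$.

As in [16], write $e^{-|x-a|^2/2}=\langle\Phi(x),\Phi(a)\rangle$, where $\Phi$ takes values in the unit sphere of a Hilbert space. The empirical mean of the $\Phi(a_i)$ has variance at most $1/n$. Hence, with probability $1-o(1)$,
$$\sup_x|p(x)-p_0(x)|\le e^{-11d/2}.$$
There is enough slack for this to remain true when the sampling is done with $\mathrm{poly}(d)$ bits. Since $Ze^{-11d/2}\le e^{-d}e^{\psi}$, we obtain
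$$\log Zp\le\psi+e^{-d}\ \text{ everywhere},\qquad\log Zp\ge\psi-3e^{-d}\ \text{ on }B(3\sqrt d).$$

Because all centers lie in $B(7\sqrt d)$, we also have $\log Zp(x)-\psi(x)\ge-O(d+|x|^2)$ everywhere. For $\mu\in[-\frac12,\frac12]^d$, the point $\mu+\sigma g$ leaves $B(3\sqrt d)$ with probability at most $e^{-d}$. The Cauchy-Schwarz inequality and (14) now give
$$\log Z+\varphi_\sigma(\mu)\le-\beta V(\mu)+2\eta+e^{-d}\qquad(\mu\in\mathbb R^d),\tag{15}$$
$$\log Z+\varphi_\sigma(\mu)\ge-\beta V(\mu)-O(de^{-d/2})\qquad(\mu\in[-\tfrac12,\tfrac12]^d).\tag{16}$$

*Step 4: decoding.* For all the parameter choices below, $\eta\ge d^{-2}$ when $N$ is large. So the exponentially small terms in (15) and (16) are $o(\eta)$.

Let $\hat\mu$ be $\eta$-optimal. If the formula is satisfiable, (15) and (16) give $\beta V(\hat\mu)\le4\eta$, that is, $V(\hat\mu)\le\kappa d/2$. In a negative instance, $V(\hat\mu)\ge\kappa d$. Evaluating $V(\hat\mu)$ therefore decides the instance. A constant number of repetitions makes the error probability small.

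*Step 5: parameters.* For Parts 1 and 2, take $\ell=\lfloor\frac14\log_2\log N\rfloor$. Then $q^2\le\sqrt{\log N}$ and $\Lambda=d^{o(1)}$. In Part 1,
$$\eta=d^{-1-o(1)}\ge(\log n)^{-2},$$
and in Part 2,
$$\eta=d^{1-o(1)}\ge(\log n)^\gamma.$$
A running time of $n^{o(\log\log\log n)}$ equals $2^{o(d\log\log d)}=2^{o(N)}$. The construction also takes time $2^{o(N)}$. This contradicts the respective hypothesis.

For Part 3, let $\ell$ be the largest integer with $4^\ell\le\frac1{300}\log(1/\delta)$, so that $\ell=\Theta(\log\log(1/\delta))$. Since $\log n\le14d$, for small $\delta$ we have
$$\frac\eta{\log n}\ge\frac{\gamma_0^2\,\delta^{5/6}}{224\,\ell^2\Delta^2}\ge\delta.$$
The construction takes time $2^{O(N/\ell)}$, and the assumed algorithm takes time $2^{O(c_1N)}$. For small enough $c_1$ and $\delta$, this contradicts Gap-ETH. □

## Appendix 5: Proofs of the Corollaries

For a mixture (7), the function $\log p(x)+|x|^2/2$ is convex. Hence
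$$\log p(x+h)\ge\log p(x)+h\cdot\nabla\log p(x)-|h|^2/2.\tag{17}$$
Write $w_*=\max_iw_i\ge1/n$ and $C_d=(2\pi)^{-d/2}$.

**Proof of Corollary 1.** Appending independent standard Gaussian coordinates does not change the problem. So we may assume that $\log n\le d=O(\log n)$.

Let $\mu^*$ maximize $\varphi_\sigma$. Evaluating $\varphi_\sigma$ at the heaviest center gives
$$\varphi_\sigma(\mu^*)\ge\log(C_dw_*)-d/2.$$
The inequality $|h+\sigma g|^2\ge|h|^2/2-|g|^2$ gives
$$\varphi_\sigma(\mu^*)\le\log\Big(C_d\sum_iw_ie^{-|\mu^*-a_i|^2/4}\Big)+d/2.$$
So some $i$ satisfies $w_ie^{-|\mu^*-a_i|^2/4}\ge w_*e^{-2d}$. For this $i$, we have $|\mu^*-a_i|^2\le8d$ and $w_i\ge e^{-3d}$.

Now let $i$ be any index with $w_i\ge e^{-3d}$. Apply (17) with $h=\nabla\log p(x)$, and use $p\le C_d$:
$$|\nabla\log p(x)|^2\le2\log\frac{C_d}{p(x)}\le6d+|x-a_i|^2.$$
With the origin at $a_i$, (A1) thus holds with $L=3$. For at least one such $i$, (A2) holds with $R=3$.

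Run the algorithm of Theorem 2 with $\delta=\varepsilon/d$ from each of these origins, and perform Step 5 on the pooled candidates. Then (4) gives the stated time. The lower bounds are Parts 1 and 2 of Theorem 3. □

**Proof of Corollary 2.** A polynomial-time $n^{-o(1)}$ approximation would achieve error $\delta\log n$ at $\sigma=0$ for every fixed $\delta$, with a running time whose exponent does not depend on $\delta$. This contradicts Part 3 of Theorem 3.

For the upper bound, let $x^*$ be a global mode, and put $\pi_i=w_i\,\mathcal N(x^*|a_i,I)/p(x^*)$. Stationarity gives $x^*=\sum\pi_ia_i$. Since $p(x^*)\ge C_dw_*$, we have $\pi_i\le e^{-|a_i-x^*|^2/2}$. Hence
$$\sum_i\pi_i|a_i-x^*|^2\le2\sum_i\pi_i\log(1/\pi_i)\le2\log n.$$
The average of $m$ independent draws from $\pi$ therefore has mean squared distance at most $(2\log n)/m$ from $x^*$. By (17), some average $\bar a$ of $m$ centers satisfies $p(\bar a)\ge n^{-1/m}p(x^*)$. Take $m>1/\delta$ and test all $n^m$ averages. □
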